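# Global Karush–John conditions for problems with exponentials, logarithms and trigonometric functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schichl and Neumaier characterized the global minimizers of a polynomial optimization problem by a sum of squares identity. We extend their theorem to single- and multi-objective problems built from arithmetic operations, exponentials, logarithms, real powers, and sines and cosines of bounded arguments, nested in any way. No constraint qualification, compactness of the feasible set, or isolation of the minimizers is assumed.

The certificate is again one finite polynomial identity. In addition to the constraints, it uses finitely many Taylor inequalities for $e^t$ and $e^{it}$, where $t$ is an integer combination of the variables plus a real shift. The size of the certificate is bounded independently of the coefficients of the problem. The bound is not effective, and the shifts depend on the coefficients. For unbounded trigonometric arguments the result is false.

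**Keywords:** certificate of global optimality, factorable programming, Karush–John conditions, Positivstellensatz, real exponential field, Taylor cuts, transposition theorem

**MSC Classification:** 90C26, 90C46, 14P10, 03C64

## 1 Introduction

This paper is about exact certificates of global optimality for problems that contain transcendental functions.

For polynomial problems, Schichl & Neumaier [24, Theorem 2.4] proved that a feasible point is globally optimal if and only if a certain polynomial identity with sum of squares multipliers is solvable. Their global Karush–John condition needs no constraint qualification. Its degree can be bounded by the work of Lombardi, Perrucci & Roy [13]. Under additional hypotheses, Nie [19] and Mai [16] obtained exact semidefinite relaxations. All these results require polynomial data, whereas many models contain entropies, exponential rates, power laws or angles.

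The extensions to other functions that we know are of two kinds.

The first kind enlarges the class of multipliers. Ruiz [23] treats analytic functions under compactness assumptions. Acquistapace, Andradas & Broglia [1] treat definable differentiable functions, and Kim et al. [10] give an axiomatic version. The multipliers are then general functions of the class, and checking the identity is no longer a comparison of polynomial coefficients.

The second kind introduces new variables for the nonpolynomial terms and relates them by polynomial constraints; see Lasserre & Putinar [12] and Marshall & Netzer [17]. For transcendental terms, polynomial or rational enclosures are the basis of the methods of Akbarpour & Paulson [2] and Magron et al. [15]. The general guarantees for such terms assume a compact domain and a positive margin or tolerance. This is also true of the signomial certificates of Dressler & Murray [6] and the decision procedures of Gao, Avigad & Clarke [8]. But $f-f(\hat x)$ has no margin at a minimizer $\hat x$, and the minimizers may form an unbounded set of positive dimension.

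We prove that one explicit family of enclosures is exact. If a system of equations and inequalities in polynomials, exponentials, and trigonometric functions of bounded arguments is inconsistent, then so is a polynomial relaxation with boundedly many Taylor inequalities. It is essential to apply these inequalities to integer combinations of the variables. The resulting optimality condition contains the global Karush–John condition of [24] as the case without transcendental terms.

The proof relies on earlier ideas from model theory. Wilkie [25] showed that inconsistency of an exponential system is equivalent to some existential statement, without prescribing its form. We use the axiomatization and model completeness theorem of van den Dries, Macintyre & Marker [7], which builds on Ressayre [21]. Taylor inequalities were studied as axioms for exponential fields by Dahn & Wolter [5]. Macintyre & Wilkie [14] combined Newton approximation with Schanuel's conjecture. We need no conjecture, and use instead the argument with differential forms of Ax [3]; see Kirby [11] for its use in constructing derivations. The new step is Lemma 3.2, which moves a point satisfying all Taylor inequalities onto the graph of the exponential while preserving the sign of every polynomial.

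Section 2 states the relaxation theorem and deduces a transposition theorem and the optimality conditions. Section 3 contains three lemmas on ordered fields, from which the relaxation theorem is proved in Section 4.

**Notation.** Inequalities between vectors hold componentwise. We write $G^\alpha=\prod_jG_j^{\alpha_j}$ and $|a|=\sum_j|a_j|$, and $i$ is the imaginary unit. $SOS$ is the set of sums of squares of real polynomials. For a vector $B$ of polynomials, $B_S$ lists the squarefree products of its components. As in [24], $I\langle B\rangle$ is the ideal generated by $B$, $M\langle B\rangle$ is the set of products $B^\alpha$, and $C\langle B\rangle$ is the set of all $y_0+Y^TB_S$ with $y_0$ and the components of $Y$ in $SOS$. Finally,
$$T_N(t)=\sum_{l=0}^N t^l/l!.$$

## 2 Global optimality conditions for elementary functions

Fix subsets $I,J\subseteq\{1,\dots,n\}$, not necessarily disjoint, and put
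$$X=\{x\in\mathbb R^n\mid |x_j|\le1\text{ for }j\in J\}.$$
We introduce real variables $u_j,v_j$ for $j\in I$ and $z_j',z_j''$ for $j\in J$. We write $z_j=z_j'+iz_j''$ and $\xi=(x,u,v,z',z'')\in\mathbb R^\ell$. The **lifting** $\varphi:\mathbb R^n\to\mathbb R^\ell$ is given by
$$u_j=e^{x_j},\qquad v_j=e^{-x_j},\qquad z_j=e^{ix_j}.$$
On $\varphi(X)$ we have $U\ge0$ and $V=0$, where

- $U$ has the components $u_j$ $(j\in I)$ and $1-x_j^2$ $(j\in J)$,
- $V$ has the components $u_jv_j-1$ $(j\in I)$ and $|z_j|^2-1$ $(j\in J)$.

In monomials $u^a$ and $z^b$ with integer exponents, we read $u_j^{-1}$ as $v_j$ and $z_j^{-1}$ as $z_j'-iz_j''$.

A **Taylor cut** is a polynomial in $\xi$ of one of the forms
$$e^cu^a-T_N(t),\qquad t=a^Tx_I+c,\quad a\in\mathbb Z^I,\quad c\in\mathbb R,\tag{1}$$
$$\frac{t^{2N+2}}{(N+1)!^2}-\big|e^{ic}z^b-T_N(it)\big|^2,\qquad t=b^Tx_J+c,\quad b\in\mathbb Z^J,\quad |c|\le|b|+1,\tag{2}$$
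with $N$ odd. We call the real number $c$ its **shift**, and $\max(N,|a|)$ or $\max(N,|b|)$ its **size**. By Taylor's formula, all cuts are nonnegative on $\varphi(\mathbb R^n)$.

**2.1 Theorem. (Exact polynomial relaxations)**

*For all $n,m,d$ there is a number $D$ with the following property. Let $P,Q,R$ be vectors of polynomials in $\xi$ of degree at most $d$, with at most $m$ components altogether. Suppose that*
$$P(\xi)\ge0,\qquad Q(\xi)=0,\qquad R(\xi)>0\tag{3}$$
*has no solution in $\varphi(X)$. Then there is a vector $K$ of at most $D$ Taylor cuts of size at most $D$ such that no $\xi\in\mathbb R^\ell$ satisfies both* (3) *and*
$$U(\xi)\ge0,\qquad V(\xi)=0,\qquad K(\xi)\ge0.\tag{4}$$

The proof is given in Section 4. We first draw the consequences.

**2.2 Theorem. (Transposition theorem for elementary functions)**

*For vectors $P,Q,R$ of polynomials in $\xi$, precisely one of the following statements is true.*

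*(i) The system* (3) *has a solution $\xi=\varphi(x)$ with $x\in X$.*

*(ii) There is a finite vector $K$ of Taylor cuts such that $p+q+r=0$ for some $p\in C\langle P,R,U,K\rangle$, $q\in I\langle Q,V\rangle$ and $r\in M\langle R\rangle$.*

*In (ii), the number and size of the cuts and the degrees of all terms can be bounded in terms of $n$ and the number and degrees of the given polynomials.*

*Proof.* At a point as in (i), any $p,q,r$ from the sets in (ii) satisfy $p\ge0$, $q=0$ and $r>0$. So the two statements exclude each other.

If (i) fails, Theorem 2.1 gives an inconsistent polynomial system (3), (4), with a bounded number of polynomials of bounded degree. The Positivstellensatz ([4, Theorem 4.4.2], in the form [24, Theorem 2.2]) gives (ii). By [13], its degrees can be bounded in terms of the number of variables and the number and degrees of the polynomials. □

We now consider the problem
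$$\begin{array}{ll}\min&f(\varphi(x))\\ \text{s.t.}&C(\varphi(x))\ge0,\quad F(\varphi(x))=0,\quad x\in X,\end{array}\tag{5}$$
where $f,C,F$ are vectors of polynomials in $\xi$.

Problems with nested elementary functions are brought into this form by giving each intermediate result its own variable. An equation $s=e^t$ already has the required form, and the other operations are rewritten as follows.

| operation | constraints |
|---|---|
| $s=\log t$ | $e^s=t$ |
| $s=1/t$ | $st=1$ |
| $s=\sqrt t$ | $s^2=t,\ s\ge0$ |
| $s=t^r$, for $t>0$ | $e^p=t,\ q=rp,\ s=e^q$ |
| $s=\arctan t$ | $s=2\theta,\ \theta\in[-1,1],\ \sin2\theta=t\cos2\theta,\ \cos2\theta\ge0$ |
| $\sin t$ and $\cos t$, for $t\in[-k,k]$, $k\ge1$ an integer | $t=k\theta,\ \theta\in[-1,1]$, and $e^{it}=(e^{i\theta})^k$ |

Absolute values, maxima and minima are expressible by square roots. In each case the new variables are uniquely determined by the old ones, so optimality is unaffected.

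A feasible point $\hat x$ is a **global weak Pareto minimum** of (5) if no feasible $x$ satisfies $f(\varphi(x))<f(\varphi(\hat x))$. For a single objective, this means that $\hat x$ is a global minimizer.

**2.3 Theorem. (Global Karush–John conditions for elementary functions)**

*Let $\hat x$ be feasible for* (5)*, and put $\hat\xi=\varphi(\hat x)$ and $G(\xi)=f(\hat\xi)-f(\xi)$. The following statements are equivalent.*

*(i) $\hat x$ is a global weak Pareto minimum of* (5)*.*

*(ii) There are a finite vector $K$ of Taylor cuts, a multiindex $\alpha$ with $|\alpha|>0$, a polynomial $y_0\in SOS$, a vector $Y$ with components in $SOS$, and polynomial vectors $Z,W$ such that, with $B=(C,G,U,K)$,*
$$G^\alpha+y_0+Y^TB_S+Z^TF+W^TV=0\qquad\text{in }\mathbb R[\xi].\tag{6}$$

*The number and size of the cuts, the exponent $|\alpha|$ and the degrees of all terms in* (6) *can be bounded in terms of $n$ and the number and degrees of the components of $f,C,F$. Every identity* (6) *satisfies the complementarity conditions*
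$$y_0(\hat\xi)=0,\qquad \inf\{Y(\hat\xi),B_S(\hat\xi)\}=0.\tag{7}$$

*Proof.* Statement (i) says that (3), with $(P,Q,R)=(C,F,G)$, has no solution in $\varphi(X)$. By Theorem 2.2, this is equivalent to (6) for some multiindex $\alpha$, with the stated bounds on cuts and degrees.

The degree bound also bounds $|\alpha|$, unless some $G_j$ is constant. In that case $G_j=0$, and this equation is itself an identity (6) with $|\alpha|=1$.

At $\hat\xi$, every term of (6) is nonnegative, so every term vanishes. This excludes $\alpha=0$ and proves (7). □

Once the cuts, the exponent and the degree are fixed, (6) is a semidefinite feasibility problem. To verify a certificate, one compares coefficients. Apart from the values of the constants in $\hat\xi$ and in the cuts, nothing transcendental is involved.

The cuts leave no trace in the first order conditions.

**2.4 Corollary. (Kuhn–Tucker conditions)** *Suppose that the bounds $1-x_j^2\ge0$ $(j\in J)$ are listed among the constraints $C\ge0$. If* (6) *holds with $|\alpha|=1$, there are vectors $\hat w\ge0$, $\hat w\ne0$, and $\hat y,\hat z$ with*
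$$(f\circ\varphi)'(\hat x)^T\hat w=(C\circ\varphi)'(\hat x)^T\hat y+(F\circ\varphi)'(\hat x)^T\hat z,\qquad\inf\{\hat y,C(\hat\xi)\}=0.$$

*Proof.* Substitute $\xi=\varphi(x)$ in (6), which removes $W^TV$. Each term of $y_0+Y^TB_S$ becomes a product of components of $C\circ\varphi$ and $G\circ\varphi$ with a smooth function $\rho\ge0$ on $\mathbb R^n$. By (7), the term vanishes at $\hat x$.

If $\rho(\hat x)=0$, then $\rho'(\hat x)=0$, and the term has gradient zero. Otherwise one of the other factors vanishes at $\hat x$, and the gradient of the term is a nonnegative multiple of the gradient of that factor. Summing gives the asserted relation, and the term $G^\alpha$ contributes $1$ to a component of $\hat w$. □

**2.5 Example.** Consider
$$\min\ e^x+e^{-x}+2\cos x\qquad\text{s.t. }x\in[-1,1].$$
At $\hat x=0$, the first three derivatives vanish. We have $G=4-u-v-2z'$, and we use the cuts
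$$K_1=u-T_3(x),\qquad K_2=v-T_3(-x),\qquad K_3=\tfrac14x^4-(z'-1)^2-(z''-x)^2.$$
With $S=G+K_1+K_2=2-2z'-x^2$, one finds
$$S^2+2x^2S+4K_3+4(z''-x)^2=0.$$
Expanding $S$ gives (6) with $\alpha=2$. Hence $\hat x$ is a global minimizer.

The remaining examples show that the ingredients of Theorem 2.3 are needed.

**2.6 Example.** The problem
$$\min\ e^{x_1}-e^{x_2}\qquad\text{s.t. }x_1-x_2\ge0$$
has a line of minimizers. With $G=u_2-u_1$ and the cut $K=u_1v_2-1-(x_1-x_2)$, a certificate is
$$G+u_2K+u_2(x_1-x_2)-u_1(u_2v_2-1)=0.$$

Cuts in which $t$ involves only one variable never suffice. Given finitely many of them, choose $s$ so that all nonconstant ones are positive at $\varphi(s,s)$. Now increase $u_2$ slightly and put $v_2=1/u_2$. The new point satisfies (4), $x_1=x_2$ and $G>0$, which rules out (6).

A similar perturbation shows that a certificate for $\min\,(e^x-e^sx)$ must contain a cut with $a\ne0$ and shift $-as$. So the shifts must be allowed to depend on the data.

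**2.7 Example.** Drop the bounds on the trigonometric arguments from $X$ and $U$, and consider
$$\min\ -x_1\qquad\text{s.t. }x_2=\sqrt2\,x_1,\quad\sin x_1=\sin x_2=0.$$
The origin is the only feasible point, and hence optimal.

Take $x=(s,\sqrt2s)$ and $z_1=z_2=1$. Cuts (2) with $b=0$ are nonnegative constants. For $b\ne0$ and any fixed shift, we have $|t|\to\infty$ as $s\to\infty$, so the cut is eventually positive. Thus every finite set of cuts leaves a point that satisfies the lifted constraints and $G>0$. No identity (6) exists.

## 3 Approximate exponentials in ordered fields

All ordered fields below contain $\mathbb R$. An element is **finite** if its absolute value is below some real number, and **infinitesimal** if it is below every positive real number. We write $O(y)$ for an element bounded in absolute value by a real multiple of $|y|$.

For a divisible ordered abelian group $\Gamma$, the **Hahn field** $\mathbb R((\Gamma))$ consists of the series $\sum a_\gamma\zeta^\gamma$ with well-ordered support. The valuation $\operatorname{val}$ gives the least exponent, and $\operatorname{val}0=\infty$. This field is real closed and spherically complete. By Neumann's lemma [18], power series can be evaluated at infinitesimals of $\mathbb R((\Gamma))$ and of $\mathbb R((\Gamma))[i]$. In particular, $\exp\tau$ and $\log(1+\tau)$ are defined for infinitesimal $\tau$.

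Let $T_{\rm an}$ be the theory of the real field with all restricted analytic functions, and let $T_{\rm an,exp}$ be the theory of its expansion by the full exponential. In a model $M$ of $T_{\rm an}$, the restricted exponential defines an isomorphism $\exp$ from the additive group of the ring $\mathcal O_M$ of finite elements onto its positive units. We use the following results from [7, Sections 2–4].

**(A)** Both theories are model complete.

**(B)** Evaluation of Taylor series makes $\mathbb R((\Gamma))$ a model of $T_{\rm an}$. Every model of $T_{\rm an}$ with value group $\Gamma$ embeds into this model.

**(C)** Let $M$ be a model of $T_{\rm an}$, and let $\mathsf e:(M,+)\to(M^{>0},\cdot)$ be an increasing isomorphism. Suppose that $\mathsf e=\exp$ on $[-1,1]$, and that $\mathsf e(t)>t^N$ for $t>N^2$, $N=1,2,\dots$. Then $(M,\mathsf e)$ is a model of $T_{\rm an,exp}$.

The first lemma is Ax's argument [3], in the form that we need.

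**3.1 Lemma.** *Let $\Delta_0\subseteq\Delta$ be divisible ordered abelian groups, and put $\mathcal K_0=\mathbb C((\Delta_0))$ and $\mathcal K=\mathbb C((\Delta))$. Let $\tau_1,\dots,\tau_s\in\mathcal K$ be infinitesimal and $\mathbb Q$-linearly independent modulo $\mathcal K_0$, and put $E_j=\exp\tau_j$. Then the Kähler differentials*
$$\omega_j=dE_j/E_j-d\tau_j\in\Omega_{\mathcal K/\mathcal K_0}$$
*are linearly independent over $\mathcal K$.*

*Proof.* Each additive map $\chi:\Delta\to\mathbb R$ vanishing on $\Delta_0$ defines a derivation
$$\partial\sum a_\gamma\zeta^\gamma=\sum\chi(\gamma)a_\gamma\zeta^\gamma.$$
The common kernel of these derivations is $\mathcal K_0$, and $\partial E_j=E_j\,\partial\tau_j$. They act on differentials by $L_\partial(a\,db)=\partial a\,db+a\,d(\partial b)$. Hence
$$L_\partial\omega_j=d(\partial E_j/E_j-\partial\tau_j)=0.$$

Suppose that $\sum a_j\omega_j=0$ is a nontrivial relation with the fewest terms, scaled so that one coefficient is $1$. Applying $L_\partial$ gives a shorter relation, which must be trivial. So all $a_j$ lie in $\mathcal K_0$.

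Write $a_j=\sum_\nu n_{j\nu}\beta_\nu$ with integers $n_{j\nu}$ and $\mathbb Q$-linearly independent $\beta_\nu\in\mathcal K_0$. With $W_\nu=\prod_jE_j^{n_{j\nu}}$, the relation becomes
$$\sum_\nu\beta_\nu\,dW_\nu/W_\nu=d\Big(\sum_ja_j\tau_j\Big).$$
By Rosenlicht [22, Proposition 4], a sum of this form with $\mathbb Q$-linearly independent coefficients in $\mathcal K_0$ is exact only if every $W_\nu$ is algebraic over $\mathcal K_0$. Since $\mathcal K_0$ is algebraically closed, $W_\nu\in\mathcal K_0$.

Thus every $\partial$ annihilates $\sum_jn_{j\nu}\tau_j$, which therefore lies in $\mathcal K_0$. This forces all $n_{j\nu}$ to vanish, a contradiction. □

The next lemma turns agreement with the exponential to all finite orders into equality.

**3.2 Lemma. (Correction lemma)**

*Let $\Gamma_0\subseteq\Gamma$ be divisible ordered abelian groups, $H=\mathbb R((\Gamma_0))$ and $M=\mathbb R((\Gamma))$. Let $\Lambda=\Lambda_1\oplus\Lambda_2$ be a free abelian group of finite rank, and let*
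$$\tau:\Lambda\to(M[i],+),\qquad E:\Lambda\to M[i]^\times$$
*be homomorphisms, with all values of $\tau$ infinitesimal. Assume that $\tau$ and $E$ are real on $\Lambda_1$, and that $\tau$ is purely imaginary and $|E|=1$ on $\Lambda_2$. Assume also that*
$$E(\lambda)\exp(-h)=T_N(\tau(\lambda)-h)+O\big(|\tau(\lambda)-h|^{N+1}\big)\tag{8}$$
*for all $\lambda\in\Lambda$, all infinitesimal $h\in H[i]$ and all odd $N$.*

*Then there is an embedding $\sigma:M\to M$ of ordered fields, fixing $H$ pointwise, whose extension to $M[i]$ satisfies*
$$\sigma E(\lambda)=\exp(\sigma\tau(\lambda))\qquad\text{for all }\lambda\in\Lambda.$$

*Proof.* By (8) with $h=0$, the element $E(\lambda)-1$ is infinitesimal. So we can define the **defect**
$$\delta(\lambda)=\log E(\lambda)-\tau(\lambda),$$
which is additive in $\lambda$. We shall replace $(\tau,E)$ finitely often by $(\sigma\tau,\sigma E)$, where $\sigma$ fixes $H$ and preserves order and valuation, until $\delta=0$. Such a replacement preserves all hypotheses, since (8) consists of polynomial inequalities with coefficients in $H$.

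For a convex subgroup $\Delta$ of $\Gamma$, put
$$\mathfrak m_\Delta=\{y\in M[i]\mid\operatorname{val}y>\Delta\},\qquad \Lambda_\Delta=\{\lambda\mid\tau(\lambda)\in H[i]+\mathfrak m_\Delta\}.$$
The subgroup $\Lambda_\Delta$ is unchanged by the replacements, and $\Lambda/\Lambda_\Delta$ is torsion free. Separating real and imaginary parts shows that $\Lambda_\Delta$ is the sum of its intersections with $\Lambda_1$ and $\Lambda_2$. Hence it has a complement in $\Lambda$ with a basis $\lambda_1,\dots,\lambda_s\in\Lambda_1\cup\Lambda_2$.

*Claim. If $\delta(\Lambda)\subseteq\mathfrak m_\Delta$, then one replacement makes $\delta$ vanish on this complement.*

Steps 1–3 prove the claim, and Step 4 deduces the lemma.

*Step 1: derivations.* Put $\Delta_0=\Delta\cap\Gamma_0$. Choose a $\mathbb Q$-linear complement $\Gamma_0'$ of $\Delta_0$ in $\Gamma_0$, and extend it to a complement $\Gamma'$ of $\Delta$ in $\Gamma$. Then
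$$M=k((\Gamma')),\qquad H=k_0((\Gamma_0')),\qquad\text{where }k=\mathbb R((\Delta)),\quad k_0=\mathbb R((\Delta_0)).$$
Let $w$ be the valuation of $M[i]$ with values in $\Gamma'$. Its maximal ideal is $\mathfrak m_\Delta$. If $w(y)\ge0$, let $y^0\in k[i]$ be the coefficient of $y$ at $0\in\Gamma'$. For a vector, $w$ denotes the minimum over the components.

Write $\tau_j=\tau(\lambda_j)$ and $E_j=E(\lambda_j)$. Put $\iota_j=1$ if $\lambda_j\in\Lambda_1$, and $\iota_j=i$ if $\lambda_j\in\Lambda_2$. Since $\delta(\lambda_j)\in\mathfrak m_\Delta$, we have $E_j^0=\exp\tau_j^0$. By the definition of $\Lambda_\Delta$, the $\tau_j^0$ are $\mathbb Q$-linearly independent modulo $k_0[i]$.

By Lemma 3.1, the differentials $\iota_j^{-1}(dE_j^0/E_j^0-d\tau_j^0)$ are linearly independent. They are fixed by complex conjugation, so they lie in $\Omega_{k/k_0}$. Linear functionals dual to them give derivations $D_1,\dots,D_s$ of $k$, vanishing on $k_0$, such that
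$$\iota_j^{-1}\Big(\frac{D_lE_j^0}{E_j^0}-D_l\tau_j^0\Big)=\begin{cases}1&\text{if }l=j,\\0&\text{if }l\ne j.\end{cases}\tag{9}$$
Let $D_l$ act coefficientwise on $M=k((\Gamma'))$. This is a derivation of $M$ that vanishes on $H$ and does not enlarge supports in $\Gamma'$.

*Step 2: a family of embeddings.* For $\varepsilon\in M^s$ with $w(\varepsilon)>0$, put
$$\mathcal D_\varepsilon=\sum_l\varepsilon_lD_l,\qquad\sigma_\varepsilon y=\sum_{r\ge0}\frac{\mathcal D_\varepsilon^{\,r}y}{r!}.$$
The union $\Sigma\subseteq\Gamma'$ of the supports of the $\varepsilon_l$ is well ordered and positive. The support of $\mathcal D_\varepsilon^{\,r}y$ lies in the sum of the support of $y$ and $r$ copies of $\Sigma$. So the series is summable by Neumann's lemma.

By the Leibniz rule, $\sigma_\varepsilon$ is a ring homomorphism, and it fixes $H$. For $y\ne0$ we have $w(\mathcal D_\varepsilon y)>w(y)$, hence $\sigma_\varepsilon y\in y(1+\mathfrak m_\Delta)$. Thus $\sigma_\varepsilon$ preserves order and valuation.

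Let $\varepsilon\ne\varepsilon'$ be two such vectors, and put $\eta=w(\varepsilon-\varepsilon')$. In the identity
$$\mathcal D_\varepsilon^{\,r}-\mathcal D_{\varepsilon'}^{\,r}=\sum_{p=0}^{r-1}\mathcal D_\varepsilon^{\,p}\,\mathcal D_{\varepsilon-\varepsilon'}\,\mathcal D_{\varepsilon'}^{\,r-1-p},$$
the middle factor raises $w$ by at least $\eta$, and every other factor raises it strictly. For $w(y)\ge0$, it follows that
$$\sigma_\varepsilon y-\sigma_{\varepsilon'}y\equiv\sum_l(\varepsilon_l-\varepsilon_l')D_ly^0\tag{10}$$
modulo elements with $w>\eta$.

*Step 3: a fixed point.* Define $\Phi(\varepsilon)\in M^s$ by
$$\Phi_j(\varepsilon)=\iota_j^{-1}\big(\log\sigma_\varepsilon E_j-\sigma_\varepsilon\tau_j\big).$$
These elements are real by the assumptions on $\Lambda_1$ and $\Lambda_2$. Using (10) and $\log(1+y)=y+O(y^2)$, we get
$$\log\frac{\sigma_\varepsilon E_j}{\sigma_{\varepsilon'}E_j}\equiv\sum_l(\varepsilon_l-\varepsilon_l')\frac{D_lE_j^0}{E_j^0}$$
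modulo elements with $w>\eta$. Together with (10) for $y=\tau_j$ and with (9), this gives
$$w\big(\Phi(\varepsilon)-\Phi(\varepsilon')-(\varepsilon-\varepsilon')\big)>w(\varepsilon-\varepsilon').\tag{11}$$

The hypothesis of the claim gives $w(\Phi(0))>0$. If $\Phi(0)=0$, there is nothing to do. Otherwise, by (11), the map $\varepsilon\mapsto\varepsilon-\Phi(\varepsilon)$ sends the ball $\{\varepsilon\mid w(\varepsilon)\ge w(\Phi(0))\}$ into itself and is strictly contracting. The ball is spherically complete, so the map has a fixed point, by the ultrametric fixed point theorem of Priess-Crampe [20]. At this point $\Phi(\varepsilon)=0$, and $\sigma_\varepsilon$ proves the claim.

*Step 4: descent on the rank.* For $\lambda\in\Lambda$, put $\Delta_\lambda=\Gamma$ if $\tau(\lambda)\in H[i]$. Otherwise let $\Delta_\lambda$ be the convex subgroup generated by the positive values $\operatorname{val}(\tau(\lambda)-h)$, where $h\in H[i]$ is infinitesimal. These groups are unchanged by the replacements. By (8), $\delta(\lambda)=O(|\tau(\lambda)-h|^{N+1})$ for all such $h$ and all odd $N$. Hence at every stage
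$$\delta(\lambda)\in\mathfrak m_{\Delta_\lambda}.\tag{12}$$

Suppose that $\delta$ vanishes on a complement of $\Lambda_\Delta$. This holds initially for $\Delta=\{0\}$, where $\Lambda_\Delta=\Lambda$. If $\Lambda_\Delta=0$, we are done. Otherwise take a basis of $\Lambda_\Delta$. The convex subgroups of $\Gamma$ form a chain, so we can choose a basis element $\mu$ for which $\Delta'=\Delta_\mu$ is smallest. By (12), $\delta(\Lambda)\subseteq\mathfrak m_{\Delta'}$. If $\Delta'=\Gamma$, this says that $\delta=0$.

If $\Delta'\ne\Gamma$, then $\tau(\mu)\notin H[i]$, and all values $\operatorname{val}(\tau(\mu)-h)$ lie in $\Delta'$. Thus $\mu\notin\Lambda_{\Delta'}$. Since $\mu\in\Lambda_\Delta$, one of these values exceeds $\Delta$, so $\Delta'\supset\Delta$. Therefore $\Lambda_{\Delta'}$ is a proper subgroup of $\Lambda_\Delta$. It has smaller rank, because the quotient is torsion free.

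Now apply the claim with $\Delta'$ and repeat. After finitely many steps, $\delta=0$. □

It remains to deal with infinite arguments. We call $(M,L,\mathsf e)$ a **partial exponential** if

- $M$ is a model of $T_{\rm an}$, and $L$ is a $\mathbb Q$-subspace of $M$ containing $\mathcal O_M$;
- $\mathsf e:L\to M^{>0}$ is a homomorphism that equals $\exp$ on $\mathcal O_M$;
- $\mathsf e(t)>t^N$ for all positive infinite $t\in L$ and all $N$.

These conditions imply that $\mathsf e$ is strictly increasing.

**3.3 Lemma.** *Every partial exponential extends to a model of $T_{\rm an,exp}$.*

*Proof.* If $M'$ is an elementary extension of $M$, then $\mathsf e(l+o)=\mathsf e(l)\exp o$ defines a partial exponential on $L'=L+\mathcal O_{M'}$. It is well defined since $L\cap\mathcal O_{M'}=\mathcal O_M$.

Suppose that $t,y\in M'$, with $y>0$, satisfy
$$|t-l|>N,\qquad\big(y/\mathsf e(l)\big)^{\operatorname{sign}(t-l)}>|t-l|^N\qquad\text{for all }l\in L,\ N\ge1.\tag{13}$$
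Then $t\notin L'$. The elements of $L'+\mathbb Qt$ outside $L'$ have the form $q(t-l)+o$ with $q\ne0$, $l\in L$ and $o$ finite. By (13), setting $\mathsf e(t)=y$ therefore defines a partial exponential on $L'+\mathbb Qt$.

We show that (13) can be solved when either $t$ or $y$ is prescribed. By the compactness theorem, it suffices to solve it for finitely many $l$ and $N$.

First let $t\in M\setminus L$ be given. All differences $t-l$ are infinite, and (13) imposes positive lower and upper bounds on $y$. These are compatible, since $l<t<l'$ implies
$$\mathsf e(l')/\mathsf e(l)>(l'-l)^{2N}>(t-l)^N(l'-t)^N.$$

Next let $y\in M^{>0}\setminus\mathsf e(L)$ be given. Put
$$\rho_l=y/\mathsf e(l),\qquad R_l=\max(\rho_l,1/\rho_l),\qquad s_l=\operatorname{sign}(\rho_l-1).$$
Each $R_l$ is infinite, because $\mathsf e(L)$ contains the positive units of $\mathcal O_M$. Among the finitely many $l$, choose $l_0$ with $R_{l_0}$ minimal. Put $t=l_0+s_{l_0}r$, where $r$ is a large real number.

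- If $l-l_0$ is finite, then $s_l=s_{l_0}$ and $t-l$ is finite. So the conditions for $l$ hold when $r$ is large.
- If $l_0-l$ is positive infinite, then $\rho_l>\rho_{l_0}$, and the minimality of $R_{l_0}$ forces $s_l=1$. Moreover, $R_l^2\ge R_lR_{l_0}\ge\mathsf e(l_0-l)$, which exceeds every power of $l_0-l$. So the conditions for $l$ hold.
- If $l_0-l$ is negative infinite, the argument is symmetric.

Thus any element can be added to the domain of $\mathsf e$, and any positive element to its range. The union of an elementary chain of partial exponentials is a partial exponential. By transfinite iteration, we obtain one that is everywhere defined and onto the positive elements. For finite $t>N^2$, the inequality $\exp t>t^N$ follows from $T_{\rm an}$. So (C) applies. □

## 4 Proof of the relaxation theorem

We assume that Theorem 2.1 is false, and construct a solution of an inconsistent system (3) on the lifted set.

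*Step 1: a point satisfying all cuts.* For given $n$ and $m$, there are finitely many choices of $I$, $J$ and the lengths of $P,Q,R$. Fix a choice, and a degree bound $d$, for which no $D$ works. Let $\pi$ denote the coefficient vector of $P,Q,R$. For each $D$, some real $\pi$ satisfies the following condition:

> The system (3) has no solution in $\varphi(X)$, but (3), (4) is solvable for every choice of at most $D$ cuts of size at most $D$.

This is a first order formula in the language of $T_{\rm an,exp}$. Indeed, only finitely many $a,b,N$ occur, and all trigonometric arguments, including the shifts in (2), are bounded. The conditions become stronger as $D$ grows.

Let $\mathfrak c=|\mathbb R|$, and let $\mathcal R$ be a $(2^{\mathfrak c})^+$-saturated model of $T_{\rm an,exp}$. Some vector $\pi$ over $\mathcal R$ satisfies all these conditions. From now on, (3) has these coefficients.

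By the compactness theorem, there are a real closed field $\mathcal F\supseteq\mathcal R$ and a point $\xi\in\mathcal F^\ell$ that satisfies (3), $U\ge0$, $V=0$, and every cut with shift in $\mathcal R$. In particular, $u_j>0$ and $v_j=1/u_j$.

*Step 2: the infinitesimal arguments.* Put
$$\Lambda_1=\{a\in\mathbb Z^I\mid a^Tx_I+c\text{ is finite for some }c\in\mathcal R\},\qquad\Lambda_2=\mathbb Z^J.$$
Every finite element differs from a real number by an infinitesimal. Using bases of the two groups, we can therefore choose additive maps $a\mapsto c_a\in\mathcal R$ and $b\mapsto c_b'\in\mathbb R$ such that
$$\tau(a,b)=(a^Tx_I+c_a)+i\,(b^Tx_J+c_b')$$
is infinitesimal for all $(a,b)\in\Lambda_1\oplus\Lambda_2$. Since $|x_j|\le1$ for $j\in J$, we have $|c_b'|\le|b|$. Put
$$E(a,b)=e^{c_a}u^a\,e^{ic_b'}z^b.$$

*Step 3: passage to Hahn fields.* Choose an elementary submodel $\mathcal R_0$ of $\mathcal R$, of cardinality $\mathfrak c$, containing $\pi$ and all $c_a$. Let $\Gamma_0$ be its value group. By (B), we may regard $\mathcal R_0$ as a $T_{\rm an}$-submodel of $H=\mathbb R((\Gamma_0))$. Since $|H|\le2^{\mathfrak c}$, (A) and saturation give an embedding of $H$ into $\mathcal R$ over $\mathcal R_0$. So we may assume that
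$$\mathcal R_0\subseteq H\subseteq\mathcal R$$
as models of $T_{\rm an}$. In particular, for infinitesimal $h\in H$, the values $e^h$ and $e^{ih}$ computed in $\mathcal R$ are given by the power series in $H[i]$.

Let $\Gamma\supseteq\Gamma_0$ be the value group of $\mathcal F$, and put $M=\mathbb R((\Gamma))$. Extend the map $\gamma\mapsto\zeta^\gamma$ from $\Gamma_0$ to a homomorphic section $\Gamma\to\mathcal F^{>0}$ of the valuation. This identifies the valued subfield $H(\zeta^\Gamma)$ of $M$ with a subfield of $\mathcal F$.

Both $\mathcal F$ and $M$ are immediate extensions of this subfield, and $M$ is maximal. In residue characteristic zero, maximal immediate extensions are unique (Kaplansky [9]). Hence $\mathcal F$ embeds into $M$ over $H$. The embedding preserves order since $\mathcal F$ is real closed. We regard $\xi$ as a point of $M^\ell$.

*Step 4: correction.* We verify (8). Let $a\in\Lambda_1$, let $h\in H$ be infinitesimal, and put $t=\tau(a,0)-h$ and $y=E(a,0)\exp(-h)$. The cuts (1) with parameters $\pm(a,c_a-h)$ give
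$$T_N(t)\le y\le1/T_N(-t).$$
Since $T_N(t)T_N(-t)=1+O(t^{N+1})$, this is (8) for $(a,0)$ and $h$. Similarly, the cut (2) with shift $c_b'-h$ gives (8) for $(0,b)$ and $ih$.

In $M[i]$, condition (8) is equivalent to
$$E(\lambda)\exp(-\tau(\lambda))=1+O\big(|\tau(\lambda)-h|^{N+1}\big).$$
Multiplying the two special cases therefore gives (8) in general.

Apply Lemma 3.2, and replace $\xi$ by $\sigma\xi$. Since $\sigma$ fixes $H$, the new point still satisfies (3), $U\ge0$, $V=0$, and all cuts with shifts in $\mathcal R_0$. For $c\in\mathcal R_0$, finiteness of $a^Tx_I+c$ still implies $a\in\Lambda_1$. In addition, we now have in $M$
$$z_j=\cos x_j+i\sin x_j\quad(j\in J),\qquad e^{c_a}u^a=\exp(a^Tx_I+c_a)\quad(a\in\Lambda_1).\tag{14}$$

*Step 5: extension.* Put $L=\mathcal R_0+\sum_{j\in I}\mathbb Qx_j+\mathcal O_M$, and define
$$\mathsf e(c+a^Tx_I+o)=e^cu^a\exp o\qquad(c\in\mathcal R_0,\ a\in\mathbb Q^I,\ o\in\mathcal O_M).$$

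To see that this is well defined, suppose that $c+a^Tx_I+o=0$. Since $M^{>0}$ is torsion free, we may clear denominators and assume $a\in\mathbb Z^I$. Then $a\in\Lambda_1$, and $c-c_a$ is a finite element of $\mathcal R_0$. By (14),
$$e^cu^a=\exp(c-c_a)\exp(a^Tx_I+c_a)=\exp(-o),$$
as required.

Let $t\in L$ be positive infinite. For some positive integer $q$ we have $qt=t'+o$, where $o$ is finite and $t'=c+a^Tx_I$ with $c\in\mathcal R_0$ and $a\in\mathbb Z^I$. The cuts (1) give
$$\mathsf e(t')\ge T_N(t')\ge (t')^N/N!\qquad\text{for all odd }N.$$
Hence $\mathsf e(t)$ exceeds every power of $t$, and $(M,L,\mathsf e)$ is a partial exponential.

By Lemma 3.3, it extends to a model $\mathcal M$ of $T_{\rm an,exp}$, which contains $\mathcal R_0$ as a submodel. We have $\mathsf e(x_j)=u_j$ for $j\in I$. With (14), this shows that $\xi=\varphi(x)$ in $\mathcal M$. Thus (3) has a solution in $\varphi(X)$ over $\mathcal M$.

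By (A), it has such a solution over $\mathcal R_0$, and hence over $\mathcal R$. This contradicts the choice of $\pi$ and proves Theorem 2.1. □

## 5 Conclusions

The global Karush–John conditions of [24] remain necessary and sufficient, without a constraint qualification, for problems with exponentials, logarithms, real powers and trigonometric functions of bounded arguments. It suffices to add boundedly many Taylor cuts to the constraints.

Theorem 2.1 also applies when an infimum is not attained. If a single-objective problem (5) has a finite infimum $f^*$, take $R=f^*-f$. The theorem then gives a polynomial relaxation of bounded size with exactly the same infimum.

Two questions remain open. The bound $D$ comes from a compactness argument, and we do not know whether it is computable. Also, the proof gives no rule for choosing the shifts. By Example 2.6 some of them must be exact, so that the verification of a certificate may involve exact relations between transcendental constants. For this reason, our results do not yield a decision procedure for problems with rational data.

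## References

[1] F. Acquistapace, C. Andradas and F. Broglia, The Positivstellensatz for definable functions on o-minimal structures, Illinois J. Math. 46 (2002), 685–693.

[2] B. Akbarpour and L.C. Paulson, MetiTarski: an automatic theorem prover for real-valued special functions, J. Automat. Reason. 44 (2010), 175–205.

[3] J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971), 252–268.

[4] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin 1998.

[5] B.I. Dahn and H. Wolter, On the theory of exponential fields, Z. Math. Logik Grundlag. Math. 29 (1983), 465–480.

[6] M. Dressler and R. Murray, Algebraic perspectives on signomial optimization, SIAM J. Appl. Algebra Geom. 6 (2022), 650–684.

[7] L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, Ann. of Math. 140 (1994), 183–205.

[8] S. Gao, J. Avigad and E.M. Clarke, δ-complete decision procedures for satisfiability over the reals, pp. 286–300 in: Automated Reasoning (IJCAR 2012), Springer, Berlin 2012.

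[9] I. Kaplansky, Maximal fields with valuations, Duke Math. J. 9 (1942), 303–321.

[10] N. Kim, A. Gehret, S. Ma and J. Marecek, Axiomatic Positivstellensätze for function algebras over ordered fields, arXiv:2609.08736 (2026).

[11] J. Kirby, Exponential algebraicity in exponential fields, Bull. London Math. Soc. 42 (2010), 879–890.

[12] J.B. Lasserre and M. Putinar, Positivity and optimization for semi-algebraic functions, SIAM J. Optim. 20 (2010), 3364–3383.

[13] H. Lombardi, D. Perrucci and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, Mem. Amer. Math. Soc. 263 (2020), no. 1277.

[14] A. Macintyre and A.J. Wilkie, On the decidability of the real exponential field, pp. 441–467 in: Kreiseliana (P. Odifreddi, ed.), A K Peters, Wellesley 1996.

[15] V. Magron, X. Allamigeon, S. Gaubert and B. Werner, Certification of real inequalities: templates and sums of squares, Math. Program. 151 (2015), 477–506.

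[16] N.H.A. Mai, Exact polynomial optimization strengthened with Fritz John conditions, arXiv:2205.04254 (2022).

[17] M. Marshall and T. Netzer, Positivstellensätze for real function algebras, Math. Z. 270 (2012), 889–901.

[18] B.H. Neumann, On ordered division rings, Trans. Amer. Math. Soc. 66 (1949), 202–252.

[19] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, Math. Program. 146 (2014), 97–121.

[20] S. Priess-Crampe, Der Banachsche Fixpunktsatz für ultrametrische Räume, Results Math. 18 (1990), 178–186.

[21] J.-P. Ressayre, Integer parts of real closed exponential fields, pp. 278–288 in: Arithmetic, Proof Theory, and Computational Complexity (P. Clote and J. Krajíček, eds.), Oxford Univ. Press, Oxford 1993.

[22] M. Rosenlicht, On Liouville's theory of elementary functions, Pacific J. Math. 65 (1976), 485–492.

[23] J.M. Ruiz, On Hilbert's 17th problem and real Nullstellensatz for global analytic functions, Math. Z. 190 (1985), 447–454.

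[24] H. Schichl and A. Neumaier, Transposition theorems and qualification-free optimality conditions, SIAM J. Optim. 17 (2006), 1035–1055.

[25] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996), 1051–1094.
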